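# Preserving the Causality of the Hidden World with a Bounded Number of Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

COAT-PAG (C. Liu et al., 2024) elicits factors from unstructured data until the partial ancestral graph (PAG) has the same skeleton and arrow heads among a target set $U$ as the PAG over all possible factors. Its guarantee covers only special arrow tails, and the number of factors it returns is unbounded even when every Markov blanket has at most three elements. We prove that, if all blankets have size at most $b$, there is a *core* of at most $2(b+1)^2|U|$ variables that preserves the jointly possible edges and descendants of the targets. In particular, the core and each of its supersets preserve every arrow head, every arrow tail and every identifiable causal relation among the targets. The bound does not depend on the number of possible factors, and latent confounding is allowed. It is optimal up to a constant, since a single arrow tail can require $\Omega(b^2)$ variables. To find and certify an adjustment set, $2b+3$ variables suffice and $2b-1$ can be necessary.

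## 1 Introduction

What can be learned about a causal relation depends on which other variables are measured. In the COAT framework of C. Liu et al. (2024), a large language model (LLM) proposes such variables, called factors, and annotates them on text or images. Every factor must be annotated on every sample, so the number of factors governs the cost.

Let $E$ consist of the given variables $U$ and all possible factors. The main structural result for COAT (their Section 4.2) concerns the set $V$ returned by COAT-PAG. It states that the PAGs over $V$ and $E$ have the same skeleton and arrow heads within any set whose Markov blanket lies in $V$. A companion result (their Section 4.3) treats adjustment sets. Neither bounds $|V|$. Their own example is
$$C\to B_n\leftarrow D,\qquad B_n\to\cdots\to B_1\to Y\to A, \tag{1}$$
where orienting $Y\to A$ makes COAT-PAG return the whole chain. Yet $C,D,Y,A$ alone orient that edge. This leads to our question:

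> *How many factors are needed to retain everything that all possible factors reveal about the targets?*

We divide it into three parts. Let $b$ bound the size of the Markov blankets in $E$.

- **Q1.** How many variables preserve the skeleton and the arrow heads at a target?
- **Q2.** How many preserve the arrow tails, the indirect causal relations, and the constraints that tie the relations of different targets together?
- **Q3.** How many are needed to find an adjustment set and certify it?

| What is preserved | Earlier guarantee (no size bound) | Sufficient | Necessary in the worst case |
|---|---|---|---|
| Skeleton and arrow heads at one target | COAT-PAG | $2b+2$ | $2b-1$ |
| All edge marks at one target | Xie et al. (2024); Li et al. (2026) | $2(b+1)^2$ | $\Omega(b^2)$ |
| Joint edges and descendants of all targets | none known to us | $2(b+1)^2\lvert U\rvert$ | $\Omega(b^2\lvert U\rvert)$ |
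| Existence and validity of adjustment sets | COAT-ADJ; Z. Liu et al. (2026) | $2b+3$ | $2b-1$ |

*Table 1: Numbers of variables established in this paper.*

For **Q1**, the blanket of the target and the blanket of one other node suffice (Proposition 3). For **Q2**, we show how to lift a causal graph over $V$ to one over $E$ without changing it around the targets. This gives the main result, Theorem 5. We also show that the unmodified COAT-PAG has the same strong preservation property (Proposition 6). For **Q3**, the two blankets of Q1 serve a treatment for all outcomes at once (Proposition 9).

Section 2 reviews related work, and Section 3 gives the setting and an algorithm. Section 4 states the guarantees and Section 5 the lower bounds. Proofs of the propositions are in the appendices.

## 2 Related Work

### 2.1 Causal Methods on a Subset of Variables

*Local causal discovery.* Wang et al. (2014) learn the edges at a target by moving from one Markov blanket to the next. Xie et al. (2024) allow latent variables, and Li et al. (2026) also allow selection bias. These methods recover the marks at the target that global discovery would find, but on graph (1) they use the whole chain. Without latent variables, Schubert et al. (2025) show that the possible ancestors of the targets suffice, and this set is also unbounded. Here we bound the number of variables, and we preserve joint configurations as well as single marks.

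*Covariate adjustment.* Perković et al. (2018) characterize the adjustment sets of a PAG. Z. Liu et al. (2026) show that if an adjustment set exists, then one exists in the blanket of the treatment. Their rules for recognizing it refer to marks of the global PAG. We show that one further blanket makes those marks available.

### 2.2 Markov Equivalence with Latent Variables

*Small patterns.* A Y-structure identifies a cause from four variables (Mani et al., 2006), but such patterns do not cover all identifiable edges. Claassen and Heskes (2011) derive every PAG mark by chaining inferences from minimal independences and dependences. The last step of our Proposition 3 is an inference of their kind.

*Transformations.* Chickering (1995), Tian (2005), and Zhang and Spirtes (2005) describe equivalence classes by single-edge changes. Our lifting argument determines when a change made in a marginal graph can be repeated in the full graph.

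## 3 The Core Framework

*Notation.* Maximal ancestral graphs (MAGs) have directed and bi-directed edges only. An edge is *at* $v$ if $v$ is an endpoint, and *into* $v$ if it has an arrow head there, written $u\mathbin{*\!\!\to}v$. A *spouse* is a neighbor along a bi-directed edge, and a *district* is a connected component under bi-directed edges. Every node is its own ancestor and descendant.

### 3.1 Preliminaries and Overview

We work in the oracle setting of the guarantees for COAT-PAG.

**Assumption 1.** The set $E$ is finite, and its distribution is Markov and faithful to a MAG. Independence tests are exact, and the blanket routine COAT-MB returns the Markov blanket $\mathrm{MB}(v)$ relative to $E$.

Put $\mathrm{MB}^+(v)=\mathrm{MB}(v)\cup\{v\}$, extended to sets by union, and let $|\mathrm{MB}(v)|\le b$ for all $v$. For $V\subseteq E$, let $\mathcal P_V$ be the maximally informative PAG over $V$, and $[\mathcal P_V]$ its class of MAGs. The marginal of $M\in[\mathcal P_E]$ is written $M_V$ and belongs to $[\mathcal P_V]$.

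**Definition 1 (Full preservation).** A set $V\supseteq U$ *fully preserves* $U$ if every member of either class, $[\mathcal P_V]$ or $[\mathcal P_E]$, has a counterpart in the other in which all nodes of $U$ have the same edges and the same descendants in $V$.

Full preservation has three immediate consequences.

- Every edge with an endpoint in $U$ is identical in $\mathcal P_V$ and $\mathcal P_E$, at both ends.
- A node of $U$ is a cause of $w\in V$ in all members (or some member) of one class exactly when this holds in the other.
- Both statements remain true after the two classes are restricted by any background knowledge about the edges at $U$ and the descendants of $U$ in $V$.

The construction uses a weaker property of single nodes.

**Definition 2 (Settled node).** A node $v$ is *settled* in $V$ if $\mathrm{MB}^+(v)\subseteq V$ and every arrow head at $v$ in $\mathcal P_E$ appears in $\mathcal P_V$.

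### 3.2 Eliciting a Core

COAT-PAG adds the blankets of its input nodes. It then keeps adding the blanket of any node that carries a circle mark, until all such nodes have been processed. Algorithm 1 uses it as a subroutine.

**Algorithm 1 (COAT-Core).** *Input:* targets $U$.

1. Obtain $U'=\mathrm{MB}^+(U)$ with COAT-MB.
2. Run COAT-PAG on $U'$ and record the arrow heads at each $v\in U'$.
3. For each $v\in U'$, visit nodes $A$ by breadth-first search through blankets, starting at $v$. Stop when the PAG over $K_v=\mathrm{MB}^+(v)\cup\mathrm{MB}^+(A)$ shows all the recorded arrow heads at $v$.

*Output:* $K=\bigcup_{v\in U'}K_v$.

### 3.3 Practical Discussion

Our bounds concern the variables that must be kept and annotated on new samples. They do not bound the search. A method that reaches factors only through blankets must still walk the chain in (1), and Algorithm 1 may visit more factors than COAT-PAG. The walk can be avoided when the LLM proposes distant factors directly, and Corollary 8 covers that case.

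## 4 Identifiability Analysis

### 4.1 On Markov Blankets

Graph (1) shows that no fixed radius around a node determines its arrow heads. A fixed number of blankets does.

**Proposition 3 (Two blankets).** Every $X\in E$ has an *anchor* $A_X$ in its connected component such that $X$ is settled in every $V\supseteq\mathrm{MB}^+(X)\cup\mathrm{MB}^+(A_X)$. For such $V$, the node $X$ has the same neighbors in $\mathcal P_V$ and $\mathcal P_E$.

### 4.2 On Partial Ancestral Graphs

The next result turns information about arrow heads into information about whole graphs.

**Proposition 4 (Lifting).** Let $N\in[\mathcal P_V]$, and let $D$ be a union of districts of $N$ whose nodes are all settled in $V$. Then there is $M\in[\mathcal P_E]$ in which every node of $D$ has the same edges, and the same descendants in $V$, as in $N$.

**Theorem 5 (Bounded core).** If every node of $\mathrm{MB}^+(U)$ is settled in $V$, then $V$ fully preserves $U$. Consequently, every $U\subseteq E$ has a core $K\supseteq U$ with
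$$|K|\le 2(b+1)^2\,|U|$$
such that every $V$ with $K\subseteq V\subseteq E$ fully preserves $U$.

*Proof.* Let $N\in[\mathcal P_V]$ and $X\in U$. Any other node in the district of $X$ in $N$ depends on $X$ given the rest of $V$. Since $\mathrm{MB}(X)\subseteq V$, that node lies in $\mathrm{MB}(X)$ and is settled. So Proposition 4 applies to the union of the districts that meet $U$. Conversely, $M\in[\mathcal P_E]$ has the counterpart $M_V$, by (K1) and Lemma 12 below.

For the bound, let $K$ be the union of $\mathrm{MB}^+(v)\cup\mathrm{MB}^+(A_v)$ over the at most $(b+1)|U|$ nodes $v\in\mathrm{MB}^+(U)$. ∎

The original algorithm also preserves more than was known.

**Proposition 6.** Suppose that every node carrying a circle in $\mathcal P_V$ has its blanket in $V$, as holds for the output of COAT-PAG. Then every member of $[\mathcal P_V]$ equals $M_V$ for some $M\in[\mathcal P_E]$. Hence $V$ fully preserves every $U'$ with $\mathrm{MB}^+(U')\subseteq V$.

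This contains the arrow-head result of C. Liu et al. (2024).

**Corollary 7.** Algorithm 1 terminates and returns a core as in Theorem 5.

*Proof.* By Proposition 6, step 2 records the arrow heads of $\mathcal P_E$. Step 3 stops no later than at $A_v$. The node $v$ is then settled in $K_v$, and in every superset by (K1). Apply Theorem 5. ∎

Since any superset of a core works, the core need not be known.

**Corollary 8 (Missing factors).** Let $V\supseteq U$ be random, and suppose that each node of the core is absent from $V$ with probability at most $\eta$. Then $V$ fully preserves $U$ with probability at least $1-2(b+1)^2|U|\eta$. In particular, suppose that each round proposes each missing core factor with conditional probability at least $p>0$. Then
$$t\ \ge\ p^{-1}\ln\big(2(b+1)^2|U|/\delta\big)$$
rounds give full preservation with probability at least $1-\delta$.

*Proof.* Take a union bound over $K$, and use $\eta\le(1-p)^t\le e^{-pt}$. ∎

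### 4.3 On Adjustment Sets

COAT-ADJ adds the blankets of all nodes on paths between treatment and outcome, and of their possible descendants. It is enough to settle the treatment.

**Proposition 9.** Let $T$ be settled in $V$, and let $Y\in V\setminus\{T\}$.

1. A set $Z\subseteq V\setminus\{T,Y\}$ is an adjustment set for $(T,Y)$ in $\mathcal P_V$ if and only if it is one in $\mathcal P_E$.
2. If $\mathcal P_E$ has an adjustment set for $(T,Y)$, then so does $\mathcal P_V$.

In particular, one may take $V=\mathrm{MB}^+(T)\cup\mathrm{MB}^+(A_T)\cup\{Y\}$, which has at most $2b+3$ nodes.

## 5 Worst-Case Analysis

The bounds above have the right order, and tails can cost more than arrow heads.

**Proposition 10 (Lower bounds).**

1. For $b\ge3$, there is a DAG with blankets of size at most $b$ whose PAG has an edge $T\to Y$ and an adjustment set for $(T,Y)$. If $T,Y\in V$ and $|V|<2b-1$, this edge has two circles in $\mathcal P_V$, so $\mathcal P_V$ has no adjustment set for $(T,Y)$.
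2. For $b\ge11$, there is a MAG with blankets of size at most $b$ whose PAG has an edge $X\to Y$. If $\mathcal P_V$ retains the tail of this edge, then $|V|\ge5\lfloor(b-1)/10\rfloor^2$.

Take disjoint copies of the second graph, with both ends of each copy of the edge in $U$. This shows that $\Omega(b^2|U|)$ variables can be necessary, even to preserve only the marks within $U$.

## 6 Discussion and Conclusions

Everything that the full equivalence class says about the edges and descendants of $U$ is carried by $O(b^2|U|)$ variables, and this order is optimal. Arrow heads and adjustment sets need only two blankets per target. Long chains therefore make the right factors harder to find, but they do not increase the number that must be kept.

Several questions remain. The constants in Theorem 5 and Proposition 10(2) differ. We assume exact tests, and the dependence between a target and a distant anchor may be weak in finite samples. Finally, like COAT, we exclude selection bias, where the transformations used below are not available.

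## Appendix A. Known Results

We abbreviate "m-separates" to "separates" and "possibly directed" to "p.d." A path is *uncovered* if all its consecutive triples are unshielded.

**(K1) Marginals** (Richardson and Spirtes, 2002). Two nodes are adjacent in $M_V$ exactly when $M$ has an *inducing path* between them: its non-colliders are outside $V$, and its colliders are ancestors of an endpoint. Within $V$, the graphs $M$ and $M_V$ have the same separations and ancestor relations. It follows that, for $V\subseteq V'$, a non-circle mark in $\mathcal P_V$ on an edge that is also present in $\mathcal P_{V'}$ appears in $\mathcal P_{V'}$.

**(K2) Separation** (Richardson and Spirtes, 2002). The *augmented graph* joins two nodes if an edge or a collider path connects them. In an ancestral graph, $Z$ separates $u$ and $w$ exactly when it disconnects them in the augmented graph of the subgraph on $\mathrm{An}(\{u,w\}\cup Z)$. In a MAG, non-adjacent $u,w$ are separated by $\mathrm{An}(\{u,w\})\setminus\{u,w\}$, and this set contains every inclusion-minimal separator.

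Thus $\mathrm{MB}(v)$ is the neighborhood of $v$ in the augmented graph of any $M\in[\mathcal P_E]$. Let the *family* $F_M(v)$ be the district of $v$ together with the parents of its nodes. Then $\mathrm{MB}^+(v)$ contains the families of $v$ and of its children.

**(K3) PAGs** (Zhang, 2008, Lemmas 4.1, A.1, B.1 and Theorem 2). The edge types are $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. A *bucket* is a connected component under $\circ\!\!-\!\!\circ$ edges. It induces a chordal graph with only such edges. If an outside node has an edge into one node of a bucket, it has an edge into each, and all or none of these are bi-directed. Every p.d. path has an uncovered p.d. subsequence with the same ends.

Replace each $\circ\!\!\to$ by $\to$, and orient each bucket acyclically without unshielded colliders. The result belongs to the class, and we call it *canonical*. The canonical members are those whose bi-directed edges are all invariant. In such an orientation of a chordal graph, any clique can come first, in any order. A canonical member is *$v$-first* if $v$ comes first in its bucket. All its arrow heads at $v$ are then invariant.

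**(K4) Switches** (Tian, 2005, Theorem 3). To *switch* an edge is to exchange $a\to c$ and $a\leftrightarrow c$. The result is an equivalent MAG, and we call the edge *switchable*, exactly when:

- (S1) there is no directed path from $a$ to $c$ other than the edge;
- (S2) every parent of $a$ is a parent of $c$, and every spouse of $a$ other than $c$ is a parent or spouse of $c$;
- (S3) there is no path $\theta\mathbin{*\!\!\to}q_1\leftrightarrow\cdots\leftrightarrow q_k\leftrightarrow a$ with $k\ge1$, all $q_i\to c$, and $\theta$ non-adjacent to $c$.

A *witness* is a path as in (S3), where we also allow $k=0$, meaning $\theta\mathbin{*\!\!\to}a$. An edge $a\to c$ is *visible* if it has a witness. For a directed edge, (S2) and (S3) together say that it is invisible.

In (S3), $c$ is not an ancestor of $\theta$, so an edge between them would be into $c$. Hence (S2) and (S3) depend only on the edges into $c$ and into the district of $a$.

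Any two equivalent MAGs are joined by a sequence of such switches. Every MAG also has an equivalent canonical MAG that contains all its directed edges (Zhang and Spirtes, 2005, main theorem and Proposition 2).

**(K5) Modules.** Call $C$ a *module* of a MAG if its nodes have the same spouses and the same parents outside $C$, and it induces a DAG without unshielded colliders. Any acyclic reorientation of $C$ without unshielded colliders gives an equivalent MAG. Indeed, it is reached by reversing covered edges within $C$ (Chickering, 1995), and each reversal preserves equivalence (Tian, 2005, Theorem 4).

**(K6) Adjustment** (Perković et al., 2018, Theorems 5 and 7, Lemmas 8–10). An adjustment set of $\mathcal P$ is a set that is valid in every causal DAG whose MAG lies in $[\mathcal P]$. Let $\mathrm{Forb}(\mathcal P)$ consist of the possible descendants of the nodes other than $T$ on p.d. paths from $T$ to $Y$. Fix any $M\in[\mathcal P]$, and form $M^-$ by deleting the first edge of every directed path from $T$ to $Y$. Then $Z$ is an adjustment set exactly when:

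- every p.d. path from $T$ to $Y$ starts with a visible edge (amenability);
- $Z\cap\mathrm{Forb}(\mathcal P)=\emptyset$;
- $Z$ separates $T$ and $Y$ in $M^-$.

## Appendix B. Proofs

### B.1 Basic Lemmas

**Lemma 11.**
(a) An uncovered p.d. path is directed in every member of the class in which its first edge is directed forward.
(b) If there is a p.d. path from $u$ to $w$, then no edge between them is into $u$ in the PAG.
(c) If $u$ has the same children in two equivalent MAGs, it has the same descendants.

*Proof.* (a) Unshielded colliders are invariant, so no inner node is a collider in any member. (b) By (a), an uncovered subsequence is directed in a $u$-first member. (c) A shortest directed path from $u$ is uncovered and p.d., so (a) applies. ∎

The adjacency part of the next lemma is close to Theorem 1 of Xie et al. (2024).

**Lemma 12.** Let $M\in[\mathcal P_E]$. If $F_M(v)\subseteq V$, then $M$ and $M_V$ have the same edges into $v$. If $\mathrm{MB}^+(v)\subseteq V$, they have the same edges at $v$.

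*Proof.* The edges of $M$ in question persist in $M_V$. Conversely, take an inducing path for an edge of $M_V$ between $v$ and $w$. Its first non-collider, if there is one, lies in $\mathrm{MB}(v)$.

If the edge is into $v$, so is the path. Otherwise $v$ would be a proper ancestor of $w$ or of a collider, and hence of $w$ or of itself. In this case the first non-collider lies in $F_M(v)$.

Under either hypothesis that node would lie in $V$, which is impossible. So the path has only colliders, and $v,w$ are adjacent in $M$ by maximality. The marks agree because they record ancestry. ∎

The next lemma adapts an argument of Zhang and Spirtes (2005) to a single district.

**Lemma 13.** Let $G,H$ be equivalent MAGs such that $H$ contains all directed edges of $G$. Call $(a,c)$ a *difference* if $a\leftrightarrow c$ in $G$ and $a\to c$ in $H$. If a district of $G$ contains a difference, it contains one that is switchable in $G$.

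*Proof.* Fix a topological order of $H$. Choose a difference in the district with $c$ last and, subject to that, $a$ first. Condition (S1) holds because $G$ is ancestral.

Let $p\mathbin{*\!\!\to}a$ in $G$, with $p\ne c$. The triple $(p,a,c)$ is a collider in $G$ but not in $H$, so $p$ is adjacent to $c$. If $p\to a$, then $p\to c$ in $H$, and also in $G$ by the choice of $a$. If $p\leftrightarrow a$ and $c\to p$ in $G$, then $(a,p)$ is a difference with $p$ after $c$, which is impossible. This proves (S2).

A path as in (S3), extended by $a\leftrightarrow c$, is a collider path of $G$ whose inner nodes are ancestors of $c$ in $H$. Then $\mathrm{An}_H(\{\theta,c\})\setminus\{\theta,c\}$ separates $\theta$ and $c$ in $H$ but not in $G$. This proves (S3). ∎

**Lemma 14.** Let $M\in[\mathcal P_E]$ be canonical.
(a) If $F_M(v)\subseteq V$, then $M$ and $\mathcal P_V$ have the same bi-directed edges at $v$.
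(b) Let $C$ be a bucket of $\mathcal P_V$, and let $C'\subseteq C$. Suppose that each $w\in C'$ satisfies $F_M(w)\subseteq V$ and $\mathrm{Pa}_M(w)\cap C\subseteq C'$. Then $C'$ is a module of $M$, and all arrow heads of $\mathcal P_E$ at its nodes appear in $\mathcal P_V$.

*Proof.* (a) By Lemma 12, $M$ and $M_V$ have the same edges into the district of $v$. Suppose that a bi-directed edge there is not invariant in $[\mathcal P_V]$. Apply Lemma 13 to $M_V$ and a canonical MAG containing its directed edges. Some bi-directed edge of the district is then switchable in $M_V$, and hence in $M$ by (K4). This contradicts that $M$ is canonical. The converse inclusion follows from Lemma 12.

(b) By (a) and (K3), the nodes of $C'$ have the same spouses. A parent $z\notin C'$ of $w\in C'$ lies outside $C$. Its edge to $w$ in $\mathcal P_V$ is therefore into $w$ and not bi-directed. By (K3), the same holds for each $w'\in C'$. Lemma 12 and (a) then give $z\to w'$ in $M$. Also, $M$ and $M_V$ induce the same graph on $C'$, and an unshielded collider there would put arrow heads inside $C$. So $C'$ is a module.

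Now let $z\mathbin{*\!\!\to}w$ in $\mathcal P_E$, with $w\in C'$. If $z$ is a spouse, use (a). Otherwise $z$ is a parent. If the arrow head were missing from $\mathcal P_V$, then $z\in C$, and so $z\in C'$. Reorienting $C'$ with $w$ first would give $w\to z$, a contradiction. ∎

**Lemma 15.**
(a) If $w$ has a spouse in a canonical $M\in[\mathcal P_E]$ and $F_M(w)\subseteq V$, then all arrow heads of $\mathcal P_E$ at $w$ appear in $\mathcal P_V$.
(b) Let $v$ be settled, and let $M\in[\mathcal P_E]$ be $v$-first. For every bucket $C$ of $\mathcal P_V$, Lemma 14(b) applies to $C'=C\cap(\{v\}\cup\mathrm{Ch}_M(v))$.

*Proof.* (a) Let $s$ be the spouse. By Lemma 14(a) and (K3), every node in the bucket of $w$ in $\mathcal P_V$ is a spouse of $s$ in $M$. These nodes share the family of $w$, so Lemma 14(b) applies to the whole bucket.

(b) The required families lie in $\mathrm{MB}^+(v)$. Let $w\in C'$ have a parent $z\in C\setminus\{v\}$. Then $w\ne v$, because the arrow heads of $M$ at $v$ appear in $\mathcal P_V$.

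If $v\notin C$, then (K3) gives an edge of $\mathcal P_V$ from $v$ into $z$ that is not bi-directed. So $v\to z$ in $M$, by Lemmas 12 and 14(a).

If $v\in C$, then the collider $v\to w\leftarrow z$ of $M_V$ must be shielded. The edge between $v$ and $z$ has a circle at $v$, so again $v\to z$ in $M$. In both cases $z\in C'$. ∎

### B.2 Proof of Proposition 3

The claim about neighbors is Lemma 12. Fix a canonical $M\in[\mathcal P_E]$ and a topological order. If $X$ has a spouse, take $A_X=X$ and use Lemma 15(a).

Otherwise set $X_0=X$. Given $X_i$ with last parent $A$, set $X_{i+1}=A$ if $A$ has no spouse and $\mathrm{Pa}(X_i)\setminus\{A\}\subseteq\mathrm{Pa}(A)$. (Comparing a node with its last parent is the usual test for a perfect elimination order; see Rose et al., 1976.) Let $X_k$ be the node where this stops, and put $B=\mathrm{Pa}(X_k)$. The anchor $A$ is the last node of $B$, or $X$ if $B$ is empty. Induction on $j$ gives
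$$\mathrm{Pa}(X_i)\subseteq\{X_{i+1},\dots,X_j\}\cup\mathrm{Pa}(X_j)\qquad(0\le i\le j\le k).\tag{2}$$
Let $V\supseteq\mathrm{MB}^+(X)\cup\mathrm{MB}^+(A)$.

**Step 1: in $\mathcal P_V$, every edge between $B$ and $X_k$ is into $X_k$.** Assume $B\neq\emptyset$. The families of $A$ and $X_k$ lie in $V$. By Lemma 14(a), $X_k$ has no bi-directed edge in $\mathcal P_V$.

If $A$ has a spouse, then $A$ has such an edge, so $A$ and $X_k$ lie in different buckets. If $A$ has no spouse, the stopping rule gives a node of $B$ that is not adjacent to $A$. By Lemma 12, this yields an unshielded collider at $X_k$ in $M_V$. In both cases $A\mathbin{*\!\!\to}X_k$ in $\mathcal P_V$.

Suppose that some $z\in B$ lies in the bucket of $X_k$. By (K3), $\mathcal P_V$ has an edge from $A$ into $z$ that is not bi-directed. But $z$ precedes $A$, so this edge is bi-directed in $M_V$. That contradicts Lemmas 12 and 14(a).

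**Step 2: no $X_i\in V$ is an ancestor of a node of $B$ in any member of $[\mathcal P_V]$.** The node $X_k$ is an ancestor of $X_i$ in $M_V$. A counterexample would therefore give a p.d. path from $X_k$ to $B$, contrary to Step 1 and Lemma 11(b).

**Step 3: the arrow heads at $X$.** Let $Z\mathbin{*\!\!\to}X$ in $\mathcal P_E$, so that $Z\in\mathrm{Pa}(X)$. If $Z\in B$, Step 2 gives the arrow head. Otherwise $Z=X_i$ for some $i\ge1$, by (2). Let $R$ be the set of nodes having a directed path to $Z$ on which $Z$ is the only parent of $X$.

Suppose $R\cap B=\emptyset$. Following these paths backward and using (2) shows $R\subseteq\{X_1,\dots,X_k\}$. Let $X_j$ be the earliest node of $R$, so $j\ge i$. Its parents are not in $R$, so they are parents of $X$. By (2), each of $X_0,\dots,X_j$ then has exactly the parents $\mathrm{Pa}(X_j)$ outside this set. These nodes have no spouses, and (2) excludes unshielded colliders among them. So they form a module. Putting $X$ first gives $X\to Z$, a contradiction.

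Hence there is $W\in R\cap B$. It is an ancestor of $X$ but not a parent, so $\mathrm{Pa}(X)$ separates it from $X$. Take a minimal separator inside $\mathrm{Pa}(X)\subseteq V$. It contains $Z$, the only parent of $X$ on a directed path $W\to\cdots\to Z\to X$. By (K2), $Z$ is an ancestor of $W$ or of $X$ in every member of $[\mathcal P_V]$. Step 2 excludes $W$, so $Z\to X$ in $\mathcal P_V$. ∎

### B.3 Proof of Proposition 4

By (K4), there is a canonical $H\in[\mathcal P_V]$ containing all directed edges of $N$. We first lift $H$ and then restore the bi-directed edges of $N$ within $D$.

**Step 1: some canonical member of $[\mathcal P_E]$ has the same edges as $H$ at every settled node.**

Let $v$ be settled. It has the same neighbors in both PAGs (Lemma 12) and the same bi-directed edges (Lemma 14(a)). Any other edge of $\mathcal P_E$ at $v$ that has an arrow head keeps it in $\mathcal P_V$, by Definition 2 or Lemma 15(b). Canonical members of the two classes agree on all these edges.

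It remains to orient each bucket of $\mathcal P_E$. An edge of the bucket with a settled endpoint has two circles in $\mathcal P_V$, so it is directed in $H$. Call that direction *prescribed*. Recall that a node is *simplicial* if its neighbors form a clique.

*Claim.* Every nonempty induced subgraph $G$ of the bucket has a simplicial node with no prescribed edge from it to another node of $G$.

Given the claim, repeatedly remove such a node and direct its remaining edges into it, as in Dor and Tarsi (1992). The resulting orientation is acyclic, has no unshielded collider, and respects all prescribed directions.

To prove the claim, note that nodes outside $V$ have no prescribed edges. So assume that all simplicial nodes of $G$ are in $V$, and let $u$ be the last of them in a topological order of $H$. Suppose that $u\to v$ is prescribed, with $v\in G$.

Let $L$ be the clique formed by $u$ and its neighbors in $G$. Since $v$ comes after $u$, it is not simplicial. It therefore has a neighbor in some component $Q$ of $G-L$. A chordal graph is complete or has two non-adjacent simplicial nodes (Dirac, 1961). Applied to the subgraph on $Q\cup L$, this gives a node $u'\in Q$ that is simplicial in $G$.

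Take a shortest path from $v$ to $u'$ through $Q$. It is directed in a $v$-first member of $[\mathcal P_E]$, so its nodes in $V$ form a p.d. path of $\mathcal P_V$. Let $v,y,\dots,u'$ be an uncovered p.d. subsequence. As $y\in Q$, it is not adjacent to $u$ in $\mathcal P_E$. The same holds in $\mathcal P_V$:

- If $u$ is settled, this is Lemma 12.
- If $v$ is settled, then $u$ and $y$ are neighbors of $v$ in the bucket, hence children of $v$ in a $v$-first member. Their families lie in $V$. A marginal edge between them would be into one of them, which Lemma 12 excludes.

So $u,v,y,\dots,u'$ is an uncovered p.d. path. By Lemma 11(a) it is directed in $H$, which contradicts the choice of $u$.

**Step 2: restoring the bi-directed edges.** By repeated use of Lemma 13, there is a sequence
$$N=G_0,\dots,G_r,\dots,G_m=H$$
of equivalent MAGs in which each step switches a bi-directed edge to a directed one. We can arrange that the first $r$ switched edges have both ends outside $D$, and the others have both ends in $D$. Then $G_r$ and $N$ have the same edges at $D$, and $D$ is a union of districts of every $G_t$.

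For $t=m,\dots,r$, we construct $M_t\in[\mathcal P_E]$ with the same edges at $D$ as $G_t$. Step 1 supplies $M_m$. Once $M_t$ is given, Lemmas 12 and 11(c) show that
$$\text{each node of }D\text{ has the same descendants in }(M_t)_V\text{ and }G_t.\tag{3}$$

Let $t>r$, and let $G_{t-1}$ arise from $G_t$ by switching $a\to c$. The node $c$ and the district of $a$ lie in $D$, so (S2) and (S3) pass from $G_t$ to $M_t$.

Suppose that (S1) fails in $M_t$. Then $c$ has a parent $p\ne a$ that is a descendant of $a$. The edge $p\to c$ is also in $G_t$, so by (3) condition (S1) fails in $G_t$, a contradiction. Hence the edge is switchable in $M_t$, and switching it defines $M_{t-1}$.

Take $M=M_r$. It has the same edges at $D$ as $N$, and the descendants agree by Lemmas 12 and 11(c). ∎

### B.4 Proof of Proposition 6

By (K4), it suffices to show that if $N'$ arises from some $M_V$ by one switch, then $N'$ is also a marginal. Let the switch change the mark at $a$ on $a\mathbin{*\!\!\to}c$. Then $a$ carries a circle in $\mathcal P_V$, so $\mathrm{MB}^+(a)\subseteq V$.

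By Lemma 12, $M$ and $M_V$ agree on the edges at $a$, into $c$, and into the district of $a$. So (S2) and (S3) hold in $M$. A second directed path from $a$ to $c$ would start with a child of $a$, which lies in $V$, and would violate (S1) in $M_V$. Thus the same switch gives some $M'\in[\mathcal P_E]$.

Every parent of $a$ is a parent of $c$, so no node other than $a$ changes its descendants. The equivalent graphs $M'_V$ and $M_V$ can therefore differ only in marks at $a$. By Lemma 12, the edges of $M'_V$ at $a$ are those of $M'$. Hence $M'_V=N'$. The last assertion follows from Lemma 12 and (K1). ∎

### B.5 Proof of Proposition 9

Every causal DAG represented by $\mathcal P_E$ is represented by $\mathcal P_V$. So an adjustment set of $\mathcal P_V$ is one of $\mathcal P_E$. For the converse, let $Z\subseteq V$ be an adjustment set of $\mathcal P_E$, and fix a $T$-first $M\in[\mathcal P_E]$. We check (K6) for $\mathcal P_V$.

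**Paths.** *If $T,c,\dots,w$ is p.d. in $\mathcal P_V$, then $\mathcal P_E$ has a p.d. path to $w$ that starts with $T,c$.*

Since $T$ is settled, $T\to c$ in $M$. If $w\ne c$, replace the part from $c$ onward by an uncovered subsequence $c,y,\dots,w$. By Lemma 11(a), it suffices to find $M'\in[\mathcal P_E]$ with $T\to c\to y$ in $M'_V$.

If $y$ is not adjacent to $T$, take $M'=M$. Otherwise $y$ is a child of $T$ in $M$, by Lemma 11(b). By Lemmas 12 and 14(a), the edge between $c$ and $y$ is in $M$ and is not bi-directed. If it is $c\to y$, take $M'=M$ again. If it is $y\to c$, then $c$ and $y$ share a bucket of $\mathcal P_V$. Reorient the module of Lemma 15(b) so that it starts with $T$ (if present), $c$, $y$.

**Amenability.** By the preceding paragraph, it suffices to show that a visible edge $T\to c$ of $\mathcal P_E$ is visible in $\mathcal P_V$. Let $\theta,q_1,\dots,q_k,T$ be its witness. These nodes lie in $F_M(T)$. The arrow heads of the witness persist, by Definition 2 and Lemma 15(a). The node $\theta$ remains non-adjacent to $c$, by Lemma 12.

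Induction along the witness shows that every separator of $\theta$ and $c$ in $M_V$ contains $q_1,\dots,q_k,T$. Suppose that, in some member of $[\mathcal P_V]$, one of these nodes had an arrow head on its edge with $c$. This would give a collider path from $\theta$ to $c$ with all inner nodes in the separator, which is impossible. So all these edges are directed into $c$ in $\mathcal P_V$, and $T\to c$ is visible.

**Forbidden set.** Let $w\in\mathrm{Forb}(\mathcal P_V)$. There is a p.d. path $T\to c,\dots,Y$ and a p.d. path from $c$ to $w$. The latter avoids $T$, by Lemma 11(b). Transferring both paths to $\mathcal P_E$ gives $w\in\mathrm{Forb}(\mathcal P_E)$, so $w\notin Z$.

**Separation.** The graphs $M^-$ and $(M_V)^-$ arise by deleting the same edges out of $T$. The deletion does not change $J=\mathrm{An}_M(\{T,Y\}\cup Z)$. Suppose that the augmented graph of $(M_V)^-$ on $J\cap V$ has a path $T,w,\dots,Y$ avoiding $Z$.

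The edge or collider path joining $T$ and $w$ uses only edges into the districts of $T$ and its children. By Lemma 12, it is present in $M^-$.

If $w\ne Y$, the rest of the path shows that $Z\cup\{T\}$ does not separate $w$ and $Y$ in $M_V$, and hence not in $M$. So the augmented graph of $M$ on $J$ has a path from $w$ to $Y$ avoiding $Z\cup\{T\}$. A collider path between nodes other than $T$ contains no edge directed out of $T$. This path therefore survives in the augmented graph of $M^-$.

It follows that $Z$ does not separate $T$ and $Y$ in $M^-$, a contradiction. This proves part 1.

**Existence.** Part 2 follows from part 1 and Theorem 1 of Z. Liu et al. (2026), for which we include a proof. Let $Z\subseteq E$ be any adjustment set of $\mathcal P_E$. Let $Z_0\subseteq\mathrm{MB}(T)$ be the neighborhood of $T$ in the augmented graph of $M^-$ on $\mathrm{An}(\{T,Y\})$. Since $Z$ separates $T$ and $Y$ in $M^-$, we have $Y\notin Z_0$, and so $Z_0$ separates them too.

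Suppose $w\in Z_0\cap\mathrm{Forb}(\mathcal P_E)$. By amenability and Lemma 11(b), $w$ is not an ancestor of $T$. So it has a directed path to $Y$ that avoids $T$. This path consists of forbidden nodes and avoids $Z$. Together with the augmented edge between $T$ and $w$, it contradicts separation by $Z$. Hence $Z_0$ is an adjustment set. ∎

### B.6 Proof of Proposition 10

An arrow to or from a set stands for arrows to or from all its nodes. By (K1), a node $x$ is needed for a mark if that mark is a circle in $\mathcal P_{E\setminus\{x\}}$.

**Part 1.** Let $S$ and $R$ be complete DAGs on $b-2$ and $b-3$ nodes. Add nodes $C,D,W,Q,T,Y$ and the edges
$$S\to\{C,D\}\to W\to Q\to T\to Y,\qquad W\to R\to\{Q,T,Y\}.$$
Every blanket has at most $b$ nodes. The unshielded collider at $W$ forces $W\to Q\to T\to Y$ and $W\to R\to T$. So $T\to Y$ is visible, and $R$ is an adjustment set.

- If a node of $R$ is omitted, then $W$, the rest of $R$, $Q$, $T$ and $Y$ form a complete DAG. The set $\{T,Y\}$ is then a module.
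- If $C$ or $D$ is omitted, the marginal is a DAG without unshielded colliders.
- If a node of $S$ is omitted, the only new edge is $C\leftrightarrow D$. It is switchable to $C\to D$, which gives a DAG without unshielded colliders.

In each case (K5) reverses $T\to Y$. So all $2b-1$ nodes of $S\cup R\cup\{C,D,T,Y\}$ are needed.

**Part 2: construction.** Put $k=\lfloor(b-1)/10\rfloor$. For $j=1,\dots,k$, *level* $j$ has four nodes and the edges
$$a_j\to c_j,\qquad a_j\to l_j,\qquad c_j\to z_j,\qquad l_j\leftrightarrow z_j.$$
For $j\ge2$, add $z_{j-1}\to\{a_j,c_j\}$, and make every node of an earlier level a parent of $l_j$ and $z_j$.

Write $l_{k+1}$ for $z_k$. For $j=1,\dots,k+1$, add a complete DAG $S_j$ on $5k$ nodes and a node $\beta_j$, with $l_j\to S_j\to\beta_j$. Finally, let $Y$ be a child of all level nodes and all $\beta_j$, and put $X=a_1$.

Neither of $l_j,z_j$ is an ancestor of the other, or of a parent of either. As these pairs carry the only bi-directed edges, the graph is ancestral and maximal.

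A node $s\in S_j$ has $\mathrm{MB}^+(s)=S_j\cup\{l_j,\beta_j\}$. There are $5k+2$ nodes outside the sets $S_j$, and the blanket of each meets at most one $S_j$. So all blankets have size at most $10k+1\le b$.

**The tail is invariant.** Consider any equivalent MAG. Unshielded colliders give $a_j\mathbin{*\!\!\to}l_j$ and $c_j\mathbin{*\!\!\to}z_j$. The path $l_j,a_j,c_j,z_j$ consists of unshielded non-colliders. Hence $a_j\to l_j$ or $a_j\to c_j\to z_j$.

Unshielded non-colliders also force $z_j\to a_{j+1}$ for $j<k$, and $l_j\to S_j\to\beta_j\to Y$ for $j\le k+1$. So $X$ is an ancestor of some $l_j$, and therefore of $Y$.

**Every $s\in S_i$ with $i\le k$ is needed.** Omitting $s$ creates only the edge $l_i\to\beta_i$. The set $(S_i\setminus\{s\})\cup\{\beta_i\}$ is now a module, and we reorient it with $\beta_i$ first. We also reverse the edge of the module $\{a_i,c_i\}$. Call the result $G$, fix a topological order of it, and define
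$$\Delta=\{a_j,c_j,z_j:j<i\}\cup\{a_i,c_i,l_i,\beta_i\}\cup(S_i\setminus\{s\}),$$
$$\Gamma=\{l_j:j\le k,\ j\ne i\}\cup\{z_j:j\ge i\}\cup\{Y\}.$$
The set $\Gamma$ is a clique, and every directed edge leaving $\Delta$ ends in $\Gamma$.

Switch all edges $u\to h$ with $u\in\Delta$ and $h\in\Gamma$. Take $h$ in increasing order and, for each $h$, take $u$ in decreasing order. We check that each edge is switchable when its turn comes.

A second directed path from $u$ to $h$ would leave $\Delta$ through an edge that has already been switched. So (S1) holds.

Suppose that there is a witness, and let $\theta\mathbin{*\!\!\to}q$ be its first edge. Then $q$ is a parent of $h$, and either $q=u$ or $q$ has a spouse. All bi-directed edges lie within $\Delta\cup\Gamma$, so $q\in\Delta\cup\Gamma$. Also $\theta\notin\Gamma$, since $\theta$ is not adjacent to $h$. The arrow head at $q$ was therefore already present in $G$.

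- If $h=Y$, then $\theta\in S_j$ for some $j$. This forces $q=\beta_j$ with $j\ne i$, which is not in $\Delta\cup\Gamma$.
- If $h$ is on level $j$, then all nodes of earlier levels are adjacent to $h$. This forces $\{\theta,q\}=\{a_j,c_j\}$. For $h=l_j$, we need $c_j\to a_j$, so $j=i$, but $l_i\notin\Gamma$. For $h=z_j$, we need $a_j\to c_j$, so $j>i$, but then $q=c_j\notin\Delta\cup\Gamma$.

So no witness exists, and every switch preserves equivalence. The final graph contains $X\leftrightarrow Y$, so the tail is lost without $s$. All $5k^2$ nodes of $S_1\cup\dots\cup S_k$ are therefore needed. ∎
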